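# MINIMAX PREDICTION OF THE FUTURE SEGMENT OF A GAUSSIAN CURVE WHEN THE COVARIANCE IS SMOOTH OFF THE DIAGONAL

Claude

*Autonomous unpublished manuscript*

*Abstract:* A leading example of function to function regression is the prediction of the future segment of a curve from its initial segment. We determine the minimax rate of the excess prediction error when $n$ Gaussian curves are fully observed without noise. The covariance is unknown and need not be stationary. We assume that it is comparable, as a quadratic form, to a Matérn covariance of Sobolev order $\alpha>1/2$, and that its derivatives off the diagonal obey bounds of Matérn type. With $r>2\alpha$ derivatives in one argument, jointly with $\lceil\alpha\rceil$ in the other, the rate is $n^{-2(r-\alpha)/\{2(r-\alpha)+1\}}$. In the analytic case it is $(\log n)/n$. For given $\alpha$, one predictor attains all these rates. In contrast, principal component regression, with the number of components chosen without the responses, has excess error at least of order $n^{-2\alpha/(2\alpha+1)}$ at every covariance in these classes. The main tool is an inequality that controls a whole covariance through a small number of local components at each location and scale.

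*Key words and phrases:* Cross-covariance, functional data analysis, kriging, minimax rate, partially observed curves, singular components.

## 1. Introduction

Suppose that one observes i.i.d. trajectories $Z_1,\dots,Z_n$ of a Gaussian process $Z$ on $[0,1]$. For a new trajectory only the initial segment $X=Z|_{\mathcal S}$ is available, and the goal is to predict the future segment $Y=Z|_{\mathcal T}$. Here $\mathcal S=[0,\tau]$, $\mathcal T=[\tau,1]$, and $0<\tau<1$ is fixed. The mean and covariance functions
$$\mu(t)=EZ(t),\qquad C(s,t)=\operatorname{cov}\{Z(s),Z(t)\}$$
are continuous and unknown. The optimal predictor is $Y^*(t)=E\{Y(t)\mid X\}$. A predictor $\hat Y$, computed from the sample and $X$, is judged by its excess error
$$\mathcal R(\hat Y)=E\int_{\mathcal T}\{\hat Y(t)-Y^*(t)\}^2dt. \tag{1.1}$$

The usual approach is to fit the functional linear model
$$Y^*(t)=\mu(t)+\int_{\mathcal S}\beta(s,t)\{X(s)-\mu(s)\}\,ds \tag{1.2}$$
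by regression on functional principal components (FPCs) of $X$ (Yao, Müller and Wang (2005)). Park, Chen, Tao and Müller (2018), who name this prediction problem as a motivating example, argue that FPCs are probably suboptimal because they ignore the relation between $X$ and $Y$. They propose an additive model in finitely many singular components, which are derived from the cross-covariance of $X$ and $Y$ (Yang, Müller and Stadtmüller (2011)). This raises two questions. Are FPCs really suboptimal here, and how much can be gained from cross-covariances?

We answer both for curves of finite smoothness, with covariance comparable to a Matérn covariance of order $\alpha$. Such a covariance is singular on the diagonal. In standard models it is very smooth elsewhere, so the cross-covariance between any two separated segments is nearly of low rank. Under the bounds (A1) and (A2) of Section 3, which express these properties, we prove the following.

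First, the minimax rate is that of a univariate regression problem whose smoothness is set by the covariance *off* the diagonal. If $C$ is analytic there, the rate is $(\log n)/n$. The lower bounds require only that the constants defining the classes are not too small.

Second, FPC regression, with the number of components chosen without the responses, misses the minimax rate by a power of $n$ at every member of the classes.

Third, the fast rate is not explained by smoothness of $\beta$. Even over the analytic class, any $M$ linear functionals of $X$ fixed in advance leave a worst-case excess error of order at least $M^{-2\alpha}$. Yet $O(\log^2n)$ singular components of a suitably estimated and whitened cross-covariance attain the rate $(\log n)/n$.

Earlier work is reviewed in Section 2, and the covariance classes are introduced in Section 3. The estimator is described in Section 4 and the results are stated in Section 5, followed by a discussion in Section 6. All proofs are in the Supplementary Materials at the end.

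## 2. Functional Regression and the Continuation of Curves

Optimal rates for functional linear models were obtained by Hall and Horowitz (2007) and Cai and Yuan (2012), and for functional responses by Crambes and Mas (2013) and Sun et al. (2018). Recent work covers partial least squares (Babii, Carrasco and Tsafack (2024)) and discretely observed curves (Yan and Yao (2026)). These results impose regularity on the slope. When $X$ and $Y$ are adjacent pieces of one curve, however, the slope is determined by $C$ and is typically singular.

The continuation of curves was studied by Goldberg, Ritov and Mandelbaum (2014), Kraus (2015), Kneip and Liebl (2020) and Ilmonen et al. (2022). Kneip and Liebl observed that the optimal operator is in general not of the form (1.2) with a square integrable kernel. They obtained polynomial rates for an FPC method, under sampling schemes more demanding than ours. We are not aware of earlier minimax rates for (1.1) under off-diagonal smoothness of the covariance.

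The splitting of a kernel into near and far interactions at every scale comes from numerical analysis (Greengard and Rokhlin (1987); Beylkin, Coifman and Rokhlin (1991); Hackbusch (1999)). The closest statistical uses of multiscale structure that we know of are by Harbrecht et al. (2024) and Chen and Sanz-Alonso (2025). The former taper pseudodifferential covariances in wavelet coordinates. The latter estimate precision matrices and Cholesky factors with polylogarithmic sample sizes when the precision operator is local. We assume neither a smooth symbol nor a local precision operator.

Our comparison of true and plug-in predictors is standard in kriging (Stein (1999)). It is combined with a small gain of regularity in the manner of Meyers (1963), obtained from a theorem of Šneĭberg (1974).

## 3. Covariance Classes and the Optimal Predictor

For $a\in\mathbb R$ let $\|f\|_a^2=(2\pi)^{-1}\int|\hat f(\omega)|^2(1+\omega^2)^ad\omega$ be the squared norm of $H^a(\mathbb R)$. Let $F$ be a finite union of disjoint, nondegenerate compact intervals, and let $a\ge0$. We write $H^a(F)$ for the space of restrictions to $F$, and $U^a(F)$ for the elements of $H^{-a}(\mathbb R)$ supported in $F$. Then $U^a(F)$ is the dual of $H^a(F)$ and contains $L^2(F)$ as a dense subspace, and both families are interpolation scales (McLean (2000), Chapter 3 and Appendix B).

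Fix $\alpha>1/2$ and put
$$m=\lceil\alpha\rceil,\qquad U(F)=U^\alpha(F),\qquad \|u\|=\|u\|_{-\alpha}.$$
We identify a kernel with its operator and with the form $C(u,v)=\iint C(s,t)u(s)v(t)\,ds\,dt$. We need the following assumptions, with constants $\kappa,B\ge1$ and an integer $q>2\alpha$.

**(A1)** $\kappa^{-1}\|u\|^2\le C(u,u)\le\kappa\|u\|^2$ for all $u\in L^2[0,1]$.

**(A2)** The derivatives $\partial_s^j\partial_t^kC$, $j\le q$, $k\le m$, exist and are continuous off the diagonal, and
$$|\partial_s^q\partial_t^kC(s,t)|\le B^qq!\,|s-t|^{2\alpha-1-q-k},\qquad s\ne t,\quad 0\le k\le m.$$

For an integer $r>2\alpha$, let $\mathcal C_r$ be the class of covariances satisfying (A1), and (A2) with $q=r$. The analytic class is $\mathcal C_\infty=\bigcap_{r>2\alpha}\mathcal C_r$. These classes are convex.

The Matérn covariance $C_0$, with spectral density $(2\pi)^{-1}(1+\omega^2)^{-\alpha}$, satisfies $C_0(u,u)=\|u\|^2$. It belongs to $\mathcal C_\infty$ when $B$ is large enough (Section A.4). The case $\alpha=1$ is the Ornstein–Uhlenbeck process. By Cauchy's estimates, and with larger constants, $\mathcal C_\infty$ also covers Matérn processes with a positive analytic amplitude and an analytic time change with positive derivative. It further contains covariances that vary irregularly along the diagonal at arbitrarily fine scales; see (A.11).

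Under (A1), the form $C$ and the variables $\langle Z-\mu,u\rangle$ extend by continuity to $u\in U[0,1]$. This space contains the point masses $\delta_t$. Taking almost sure limits along a fixed, rapidly converging sequence in $L^2$ defines these variables without reference to $C$. We have $Y^*(t)=\mu(t)+\langle X-\mu,\beta_t\rangle$, where $\beta_t\in U(\mathcal S)$ is the unique solution of
$$C(\delta_t-\beta_t,v)=0\quad\text{for all }v\in U(\mathcal S). \tag{3.1}$$

The map $t\mapsto\beta_t$ is continuous and $\beta_\tau=\delta_\tau\notin L^2$. Hence no finite set of scores $\int X\phi_j$ with $\phi_j\in L^2(\mathcal S)$ determines $Y^*$. This applies to the ordinary singular components, even when the cross-covariance has rank one, as it does for the Ornstein–Uhlenbeck process.

## 4. Estimation

### 4.1. Local components

Fix an integer $N\ge16$ and let $h=1/N$. For $0\le i\le N$ define
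$$A_i=\{s\in[0,1]:|s-ih|\le h\},\qquad F_i=\{s\in[0,1]:|s-ih|\ge3h/2\}.$$
Choose an interval $I_i\subset[0,1]$ of length $8h$ containing $\{s\in[0,1]:|s-ih|\le4h\}$. For an interval $I$, let $T_I$ be the increasing affine map of $[0,1]$ onto $I$. Set
$$\mathcal I_0=\{[0,1]\},\qquad\mathcal I_{j+1}=\{T_I(I_i):I\in\mathcal I_j,\ 0\le i\le N\}.$$
A kernel $K$ is rescaled to $I$ by
$$K_I(s,t)=|I|^{1-2\alpha}K(T_Is,T_It). \tag{4.1}$$
This leaves (A2) unchanged.

Let $\mathcal U_0=U[0,1]$. For $j\ge1$, let $\mathcal U_j$ consist of the elements of $U[0,1]$ that annihilate polynomials of degree less than $m$.

Let $p$ be a positive integer, and let $F$ be one of the sets $A_i,F_i$. Consider the functionals in $\mathcal U_j\cap U(F)$ that annihilate every function which is a polynomial of degree less than $p$ on each component of $F$. Let $W_j(F)$ be their orthogonal complement in $\mathcal U_j\cap U(F)$. Its dimension is at most $2p$.

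Let $R\subset L^2[0,1]$ be the piecewise polynomials of degree less than $m$ on the mesh of width $h$. The space of local components is
$$W_j=(R\cap\mathcal U_j)+\sum_{i=0}^N\{W_j(A_i)+W_j(F_i)\}.$$
It does not depend on the data, and $\dim W_j\le mN+3(N+1)p$.

### 4.2. Estimation of the covariance and of the predictor

With $J=\lceil\log_2n\rceil$, define the seminorms
$$d_j(K)=\max_{I\in\mathcal I_j}\ \sup_{u,v\in W_j,\ \|u\|,\|v\|\le1}|K_I(u,v)|,\qquad D(K)=\sum_{j=0}^{J-1}2^{-j}d_j(K). \tag{4.2}$$
Let $S_n(u,v)=(n-1)^{-1}\sum_i\langle Z_i-\bar Z,u\rangle\langle Z_i-\bar Z,v\rangle$ be the sample covariance. We estimate $C$ by any $\hat C\in\mathcal C_r$ with
$$D(\hat C-S_n)\le\inf_{K\in\mathcal C_r}D(K-S_n)+n^{-1}. \tag{4.3}$$
The criterion involves finitely many linear functionals of $K$, so $\hat C$ can be chosen measurably from a countable set.

Let $\hat\beta_t$ solve (3.1) with $\hat C$ in place of $C$. The predictor is
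$$\hat Y(t)=\bar Z(t)+\langle X-\bar Z,\hat\beta_t\rangle. \tag{4.4}$$
We take $p\asymp n^{1/\{2(r-\alpha)+1\}}$ if $r<\infty$, and $p=\lceil c_1\log n\rceil$ if $r=\infty$. Here $N$ and then $c_1$ are sufficiently large constants, which do not depend on $n$.

## 5. Theoretical Results

Let $r>2\alpha$ be an integer or $r=\infty$, and put
$$\rho_n=n^{-2(r-\alpha)/\{2(r-\alpha)+1\}}\quad(r<\infty),\qquad\rho_n=\frac{\log n}{n}\quad(r=\infty).$$
Statements involving $n$ hold for all sufficiently large $n$. Constants implicit in $\lesssim$ and $\gtrsim$ depend only on $\alpha,\tau,r,\kappa,B$ and the fixed constants of the construction. They do not depend on $n$, $\mu$ or $C$.

### 5.1. Convergence of the estimated covariance

For $0<\gamma<\alpha$ define
$$\|K\|_*=\sup\{|K(u,v)|:u,v\in U[0,1],\ \|u\|_{-\alpha+\gamma}\le1,\ \|v\|\le1\}.$$
For $\gamma=0$ this would be equivalent to the relative error of $K$ with respect to $C$. The slight extra regularity of one argument allows the errors at different scales to be summed.

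**Proposition 1.** *Let $0<\gamma<\alpha$, and let $N$ be sufficiently large, depending on $\alpha$ and $\gamma$. For all $K,K'\in\mathcal C_r$ and all sufficiently large $p$,*
$$\|K-K'\|_*\lesssim D(K-K')+\eta_p+2^{-J},$$
*where $\eta_p=p^{\alpha-r}$ if $r<\infty$, and $\eta_p=e^{-c_2p}$ for some $c_2>0$ if $r=\infty$.*

**Theorem 1.** *For $\gamma$ and $N$ as in Proposition 1,*
$$\sup_{\mu,\ C\in\mathcal C_r}E\|\hat C-C\|_*^2\lesssim\rho_n.$$

The optimal predictor has the extra regularity needed to use this result.

**Lemma 1.** *There is $\gamma\in(0,\alpha-1/2)$, depending only on $\alpha,\tau,r,\kappa,B$, such that $\sup_{C\in\mathcal C_r}\sup_{t\in\mathcal T}\|\delta_t-\beta_t\|_{-\alpha+\gamma}\lesssim1$.*

From now on $N$ is chosen for this $\gamma$.

### 5.2. Optimal rates of prediction

Our main result is the following. The constant $B_0$ depends only on $\alpha$.

**Theorem 2.** *Let $Z$ be Gaussian and fully observed without noise.*

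(i) *The predictor (4.4) satisfies*
$$\sup_{\mu,\ C\in\mathcal C_r}\ \sup_{t\in\mathcal T}E\{\hat Y(t)-Y^*(t)\}^2\lesssim\rho_n.$$

(ii) *If $\kappa\ge2$ and $B\ge B_0$, then*
$$\inf_{\tilde Y}\ \sup_{\mu,\ C\in\mathcal C_r}\mathcal R(\tilde Y)\asymp\rho_n,$$
*where the infimum is over all predictors, linear or not.*

(iii) *There is a predictor, depending only on $\alpha$ and $\tau$, whose maximal excess error over $\mathcal C_r$ is $O(\rho_n)$ for every $r$, $\kappa$ and $B$.*

### 5.3. Regression on components

The last theorem compares three kinds of dimension reduction.

**Theorem 3.** *Let $Z$ be Gaussian and fully observed without noise.*

(i) *Regress each $Y(t)$ by least squares on an intercept and the first $M\le n-1$ sample FPCs of $X$, where $M$ may depend on $X_1,\dots,X_n$. For every $C$ satisfying (A1), the resulting predictor has*
$$\mathcal R\gtrsim n^{-2\alpha/(2\alpha+1)}.$$

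(ii) *Let $\kappa\ge2$, $B\ge B_0$ and $\mu=0$. For every $M\ge1$ and $v_1,\dots,v_M\in U(\mathcal S)$ there is $C\in\mathcal C_\infty$ such that every predictor which uses the new segment only through $\langle X,v_1\rangle,\dots,\langle X,v_M\rangle$ has $\mathcal R\gtrsim M^{-2\alpha}$.*

(iii) *Let $r=\infty$. In (4.4), replace $t\mapsto\hat\beta_t$ by its best approximation of rank $M$ for the squared norm $\int_{\mathcal T}\hat C(b_t,b_t)dt$. If $M\ge c_3\log^2n$ for a sufficiently large constant $c_3$, then $\mathcal R\lesssim(\log n)/n$ uniformly over $\mathcal C_\infty$.*

Since $r-\alpha>\alpha$, the rate in (i) is polynomially slower than $\rho_n$ for each of our classes. Part (ii) covers additive and other nonlinear functions of fixed scores. The components in (iii) come from the singular decomposition of $\hat C_{XX}^{-1/2}\hat C_{XY}$. They are the predictive factors of Kargin and Onatski (2008), computed from $\hat C$ instead of the sample covariance.

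## 6. Discussion

For the curves considered here, the suspicion of Park et al. (2018) about FPCs is correct, and the possible gain is a power of $n$. Our predictor realizes it by using cross-covariances between separated segments at all scales, including segments inside the past.

The estimator $\hat C$ involves $\tau$ only through the constants $N$ and $c_1$. The proof of Theorem 2(i) applies unchanged when $\mathcal S$ is a fixed finite union of intervals, so it also covers the filling of gaps in a new curve.

Several restrictions remain. The training curves are complete, Gaussian and free of measurement error, and their order $\alpha$ is constant and taken as known. We have not treated $r\le2\alpha$. Theorem 3(i) does not cover a number of components selected with the responses, or an additional truncation of $Y$. Finally, although (4.3) is a convex problem, we give no algorithm or numerical study, and the constants in the proofs may be large.

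## Supplementary Materials

We use two facts repeatedly. Let $\nu$ be a signed measure with total variation $O(1)$, supported in an interval of length $O(\ell)$, that annihilates polynomials of degree less than $m$. Then $|\hat\nu(\omega)|\lesssim\min(1,|\ell\omega|^m)$, and therefore
$$\|\nu\|^2\lesssim\ell^{2\alpha-1}. \tag{A.1}$$

Next, let $\hat\Sigma$ be the sample covariance of $n$ i.i.d. Gaussian elements of a Hilbert space, with $\|\Sigma\|_{\rm op}\le1$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim\Big(\frac{\operatorname{tr}\Sigma+x}{n}\Big)^{1/2}+\frac{\operatorname{tr}\Sigma+x}{n} \tag{A.2}$$
(Koltchinskii and Lounici (2017)).

### A.1. Proof of Proposition 1

Here $c$ denotes constants depending only on $\alpha$, while $c_N$ may also depend on $N,r,\kappa,B$.

*Step 1: rescaling.* For $u\in\mathcal U_1$, subtracting a Taylor polynomial from $e^{-i\omega s}$ gives $|\hat u(\omega)|\le c|\omega|^m\|u\|$ for $|\omega|\le1$. By (A1) and a change of variables, for every interval $I\subset[0,1]$,
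$$K_I(u,u)\le\frac{\kappa}{2\pi}\int|\hat u(\omega)|^2|\omega|^{-2\alpha}d\omega\le c\kappa\|u\|^2,\qquad u\in\mathcal U_1. \tag{A.3}$$

*Step 2: localization.* Fix smooth even functions $\varphi$ and $\chi$. Let $\varphi$ be supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\varphi(x-i)=1$. Let $\chi$ be supported in $[-3,3]$ and equal to one on $[-2,2]$.

Put $x_i=\pm(s/h-i)$, with the plus sign if $i\le N/2$ and the minus sign otherwise. Let $\pi_if$ and $\pi_i'f$ be the least squares polynomials of degree less than $m$ fitted to $f$ on $\{0\le x_i\le1\}$ and $\{3\le x_i\le4\}$, respectively. Both intervals lie in $[0,1]$. For $u\in U[0,1]$ define
$$\langle E_iu,f\rangle=\langle u,\varphi(x_i)(f-\pi_if)\rangle,\qquad\langle L_iu,f\rangle=\langle u,\chi(x_i)(f-\pi_i'f)\rangle,$$
and $Pu=u-\sum_{i=0}^NE_iu$.

The functionals $E_iu$ and $L_iu$ annihilate polynomials of degree less than $m$. Hence all three operators preserve $\mathcal U_j$. The definitions also give
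$$E_iu\in U(A_i),\qquad L_iu\in U(I_i),\qquad u-L_iu\in U(F_i),\qquad Pu\in R.$$

For $z\in U(I_i)$ define $z^\sharp\in U[0,1]$ by $\langle z^\sharp,f\rangle=\langle z,f\circ T_{I_i}^{-1}\rangle$. We claim that, for $0\le a\le m$,
$$\|Pu\|\le c\|u\|,\qquad\sum_i\big\{\|(E_iu)^\sharp\|_{-a}^2+\|(L_iu)^\sharp\|_{-a}^2\big\}\le c\,h^{1-2a}\|u\|_{-a}^2. \tag{A.4}$$

For the first claim, Taylor's formula shows that on $\{|x_i|\le1\}$ the $L^2$ norm of $(f-\pi_if)^{(k)}$ is at most $ch^{m-k}$ times that of $f^{(m)}$, for $k\le m$. Thus $f\mapsto\sum_i\varphi(x_i)(f-\pi_if)$ is bounded on $H^m(\mathbb R)$ uniformly in $h$. It is also uniformly bounded on $L^2(\mathbb R)$. Interpolation and duality give the claim.

For the second, the adjoint of $u\mapsto\{(L_iu)^\sharp\}_i$ has the form $(f_i)_i\mapsto\sum_ig_i(x_i)$. Here $g_i$ depends linearly on $f_i$, is supported in $[-3,3]$, and satisfies $\|g_i\|_a\le c\|f_i\|_a$ for $a=0,m$. By bounded overlap, this map has norm at most $ch^{1/2-a}$ from $\ell^2(H^a)$ to $H^a$ for $a=0,m$. Interpolation extends the bound to $0\le a\le m$. The argument for $E_i$ is the same.

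*Step 3: separated segments.* Let $\Delta=K-K'$ and $I\in\mathcal I_j$. For $w\in\mathcal U_j\cap U(F_i)$ and $z\in\mathcal U_j\cap U(A_i)$, we show that
$$|\Delta_I(w,z)|\le\{d_j(\Delta)+c_N\eta_p\}\|w\|\|z\|. \tag{A.5}$$
Decompose orthogonally $w=w'+w''$ and $z=z'+z''$, with $w'\in W_j(F_i)$ and $z'\in W_j(A_i)$. Then
$$\Delta_I(w,z)=\Delta_I(w',z')+\Delta_I(w'',z)+\Delta_I(w',z'').$$
The first term is at most $d_j(\Delta)\|w\|\|z\|$ in absolute value.

The second term equals $\langle w'',f\rangle$, where $f(s)=\langle z,\Delta_I(s,\cdot)\rangle$. The sets $A_i$ and $F_i$ are at distance at least $h/2$, and $z$ acts continuously on $C^m(A_i)$. Therefore (A2) gives
$$\sup_{F_i}|f^{(q)}|\le c_N(2NB)^qq!\,\|z\|$$
for $q=r$, or for all $q>2\alpha$ if $r=\infty$.

On each component of $F_i$ there is then a polynomial $Q$ of degree less than $p$ with $\|f-Q\|_{H^\alpha}\le c_N\eta_p\|z\|$. For $r<\infty$, this follows by interpolation from the simultaneous Jackson estimates
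$$\|(f-Q)^{(k)}\|_\infty\le c_Np^{k-r}\|f^{(r)}\|_\infty,\qquad k\le r.$$
For $r=\infty$, let $q_0$ be the smallest integer above $2\alpha$. Then $f^{(q_0)}$ extends analytically to a fixed complex neighbourhood, where it is bounded by $c_N\|z\|$. Bernstein's theorem approximates it at a geometric rate, and we integrate $q_0$ times. See DeVore and Lorentz (1993), Chapters 7 and 8, for both results.

Since $w''$ annihilates these piecewise polynomials, the second term is at most $c_N\eta_p\|w\|\|z\|$ in absolute value. By symmetry of the kernel, so is the third. This proves (A.5).

*Step 4: induction on scales.* Put
$$\mathcal N_j=\max_{I\in\mathcal I_j}\sup\{|\Delta_I(u,v)|:u,v\in\mathcal U_j,\ \|u\|_{-\alpha+\gamma}\le1,\ \|v\|\le1\}.$$
Thus $\mathcal N_0=\|\Delta\|_*$, and $\mathcal N_J\le c\kappa$ by (A.3). For $I,u,v$ as in this definition,
$$\begin{aligned}\Delta_I(u,v)={}&\Delta_I(Pu,Pv)\\&+\sum_i\{\Delta_I(u-L_iu,E_iv)+\Delta_I(E_iu,Pv-L_iPv)\}\\&+\sum_i\{\Delta_I(L_iu,E_iv)+\Delta_I(E_iu,L_iPv)\}.\end{aligned}$$
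Since $Pu,Pv\in W_j$, and by (A.5), the first two lines are at most $c_N\{d_j(\Delta)+\eta_p\}$ in absolute value.

For $w,z\in U(I_i)$ we have $\Delta_I(w,z)=(8h)^{2\alpha-1}\Delta_{T_I(I_i)}(w^\sharp,z^\sharp)$. In the third line all rescaled arguments lie in $\mathcal U_{j+1}$. By the Cauchy–Schwarz inequality and (A.4), with $a=\alpha-\gamma$ and $a=\alpha$, that line is at most
$$c\,h^{2\alpha-1}\,h^{1/2-\alpha+\gamma}\,h^{1/2-\alpha}\,\mathcal N_{j+1}=c\,h^\gamma\mathcal N_{j+1}$$
in absolute value. Choose $N$ so that $ch^\gamma\le1/2$. Then
$$\mathcal N_j\le c_N\{d_j(\Delta)+\eta_p\}+\tfrac12\mathcal N_{j+1}.$$
Iterating from $j=0$ to $J-1$ proves the proposition. ∎

### A.2. Proof of Theorem 1

For $I\in\mathcal I_j$, the restriction of $(S_n)_I$ to $W_j$ is a Gaussian sample covariance matrix of dimension $O(p)$. Its expectation has bounded operator norm, by (A1) if $j=0$ and by (A.3) otherwise.

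There are at most $(N+1)^j$ such intervals. Since $p\le n$, (A.2) and a union bound give
$$\{E\,d_j(S_n-C)^2\}^{1/2}\lesssim(1+j)(p/n)^{1/2}.$$
By Minkowski's inequality, $E\,D(S_n-C)^2\lesssim p/n$.

From (4.3), $D(\hat C-C)\le2D(S_n-C)+n^{-1}$. Proposition 1 now yields
$$E\|\hat C-C\|_*^2\lesssim p/n+\eta_p^2\lesssim\rho_n.\qquad∎$$

### A.3. Proofs of Lemma 1 and Theorem 2(i)

*Proof of Lemma 1.* Fix $q>2\alpha$ for which (A2) holds. Let $\nabla_\ell^q$ be the $q$th forward difference in $s$, with step $\ell\le1/(8qm)$. For $s\in[0,1-q\ell]$ and $t\in[0,1]$, we claim that
$$|\nabla_\ell^qC(s,t)|\lesssim\ell^{2\alpha-1}(1+|s-t|/\ell)^{2\alpha-1-q}. \tag{A.6}$$
If $|s-t|\ge2q\ell$, this follows from (A2) with $k=0$.

Otherwise, choose a sign so that $t_j=t\pm4q\ell j\in[0,1]$ for $1\le j\le m$. Then $|s-t_j|\ge2q\ell$. Write $Z(t)$ as an $m$th difference over $t,t_1,\dots,t_m$ plus a fixed linear combination of the $Z(t_j)$. By (A1) and (A.1), this difference and $\nabla_\ell^qZ(s)$ both have variance $O(\ell^{2\alpha-1})$. The covariances of $\nabla_\ell^qZ(s)$ with the $Z(t_j)$ are covered by the first case. This proves (A.6).

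Since $2\alpha-1-q<-1$, the integral of (A.6) in either variable is $O(\ell^{2\alpha})$. Schur's test gives
$$\|\nabla_\ell^q(Cu)\|_{L^2[0,1-q\ell]}\lesssim\ell^{2\alpha}\|u\|_0.$$
Thus $C$ maps $L^2[0,1]$ boundedly into the Besov space $B^{2\alpha}_{2,\infty}[0,1]$. By (A1), it maps $U^\alpha[0,1]$ into $H^\alpha[0,1]$. Real interpolation with parameters $(1/2,2)$ shows that it maps $U^{\alpha/2}$ into $H^{3\alpha/2}$. By symmetry and duality, it maps $U^{3\alpha/2}$ into $H^{\alpha/2}$. Consequently
$$C:U^{\alpha-z}[0,1]\to H^{\alpha+z}[0,1],\qquad|z|\le\alpha/2, \tag{A.7}$$
is bounded, uniformly over the class.

Let $C_{\mathcal S}:U^{\alpha-z}(\mathcal S)\to H^{\alpha+z}(\mathcal S)$ be the restricted operator. By (A1), it is an isomorphism at $z=0$, with inverse of norm at most $\kappa$.

We now use Šneĭberg's theorem, in the quantitative form of Auscher et al. (2019), Theorem A.1. Suppose an operator is bounded between the endpoints of two complex interpolation scales and is an isomorphism at an interior parameter. Then it is an isomorphism at all nearby parameters. The neighbourhood and the bounds on the inverses depend only on the parameter, the endpoint bounds and the norm of the given inverse.

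Hence $C_{\mathcal S}$ has a uniformly bounded inverse at some $z=\gamma$ with $0<\gamma<\min(\alpha/2,\alpha-1/2)$. The $\delta_t$ are bounded in $U^{\alpha-\gamma}[0,1]$. By (A.7), $\beta_t=C_{\mathcal S}^{-1}\{(C\delta_t)|_{\mathcal S}\}$ is therefore bounded in $U^{\alpha-\gamma}(\mathcal S)$. ∎

*Proof of Theorem 2(i).* Put $v=\hat\beta_t-\beta_t$. The equations (3.1) for $C$ and $\hat C$ give
$$\kappa^{-1}\|v\|^2\le\hat C(v,v)=\hat C(\delta_t-\beta_t,v)=(\hat C-C)(\delta_t-\beta_t,v).$$
By Lemma 1, $\sup_t\|\hat\beta_t-\beta_t\|\lesssim\|\hat C-C\|_*$. Furthermore,
$$\hat Y(t)-Y^*(t)=\langle X-\mu,\hat\beta_t-\beta_t\rangle+\langle\bar Z-\mu,\delta_t-\hat\beta_t\rangle. \tag{A.8}$$
The first term has mean square $O(\rho_n)$, by (A1) and Theorem 1. The second has mean square $O(1/n)$, because $\bar Z$ is independent of $\hat C$ and $\|\delta_t-\hat\beta_t\|\le\kappa\|\delta_t\|$. ∎

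### A.4. Proof of Theorem 2(ii)

Only the lower bound remains. We take $\mu=0$.

*The Matérn covariance.* Write $C_0(s,t)=k_0(s-t)$. For $x>0$,
$$k_0(x)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{i\omega x}(1+\omega^2)^{-\alpha}d\omega.$$
Rotate the contour to the ray $\arg\omega=\pi/4$, on which $|1+\omega^2|\ge|\omega|^2$. For $j>2\alpha-1$ this gives
$$|k_0^{(j)}(x)|\le\pi^{-1}\Gamma(j+1-2\alpha)(x/\sqrt2)^{2\alpha-1-j}.$$
So $C_0$ satisfies (A2) for all $q>2\alpha$, with a constant $B_1=B_1(\alpha)$. Put $B_0=B_1+11$.

*A perturbation identity.* For a covariance $K$ satisfying (A1), let $b_K=\int_{\mathcal T}\beta_t\,dt$ and $u_K=1_{\mathcal T}-b_K$, with $\beta_t$ computed under $K$. By (3.1),
$$K(b_K-b_{K'},v)=(K-K')(u_{K'},v),\qquad v\in U(\mathcal S). \tag{A.9}$$
Since $u_{C_0}\ne0$, there is a polynomial $g$ with $\langle u_{C_0},g\rangle\ne0$.

*Alternatives.* In this proof let $p=\lceil n^{1/\{2(r-\alpha)+1\}}\rceil$ if $r<\infty$, and $p=\lceil(\log n)/20\rceil$ if $r=\infty$. Then $p/n\asymp\rho_n$.

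Let $\psi$ be a real Meyer wavelet. It is a Schwartz function with orthonormal integer translates and spectrum in $\{2\pi/3\le|\omega|\le8\pi/3\}$. For a small constant $\epsilon>0$ put
$$A=\epsilon p^{-\alpha}(p/n)^{1/2},\qquad f_\theta(s)=A\sum_{\tau/3\le k/p\le2\tau/3}\theta_k\psi(ps-k),\qquad\theta_k\in\{0,1\},$$
and $C_\theta=C_0+f_\theta\otimes g+g\otimes f_\theta$.

We have $\|f_\theta\|_\alpha\lesssim\epsilon(p/n)^{1/2}$, so (A1) holds with $\kappa=2$. Bernstein's inequality gives $\|f_\theta^{(j)}\|_\infty\lesssim A(9p)^j$, uniformly in $j$. If $r<\infty$, this is $O(\epsilon)$ for $j\le r$. If $r=\infty$, it is $O(Ae^{9p}j!)$, and $Ae^{9p}\to0$. The power of $|s-t|$ in (A2) is at least one, so $C_\theta\in\mathcal C_r$ for small $\epsilon$.

Relative to $C_0$, the form $C_\theta$ is the identity plus an operator of rank at most two and norm $O(\|f_\theta\|_\alpha)$. The Kullback–Leibler divergence from $C_0$ is therefore $O(\epsilon^2p/n)$ for one curve, and $O(\epsilon^2p)$ for the sample.

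The Varshamov–Gilbert bound provides a set $\Theta$ with $\log|\Theta|\gtrsim p$ and pairwise Hamming distances $\gtrsim p$. Fix $\epsilon$ small enough. By Fano's lemma, every estimator of $\theta\in\Theta$ has maximal error probability bounded away from zero (Tsybakov (2009), Chapter 2).

*Separation.* Write $b_\theta,u_\theta$ for $b_{C_\theta},u_{C_\theta}$. By (A.9), $\|u_\theta-u_{C_0}\|\to0$ uniformly in $\theta$. Hence $|\langle u_\theta,g\rangle|\gtrsim1$.

For distinct $\theta,\theta'\in\Theta$, let $f=f_\theta-f_{\theta'}$ and $v=f1_{\mathcal S}$. Then $\|f\|_0\asymp A$. The function $f$ has all moments zero and decays rapidly outside $[\tau/3,2\tau/3]$. Thus $\|v-f\|_0$ and $\langle v,g\rangle$ are $O(Ap^{-j})$ for every $j$. It follows that
$$\|v\|\lesssim Ap^{-\alpha},\qquad\langle v,f\rangle\gtrsim A^2,\qquad|\langle u_{\theta'},f\rangle|\lesssim Ap^\alpha.$$
By (A.9),
$$|C_\theta(b_\theta-b_{\theta'},v)|=|\langle u_{\theta'},g\rangle\langle v,f\rangle+\langle u_{\theta'},f\rangle\langle v,g\rangle|\gtrsim A^2.$$
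Therefore
$$\|b_\theta-b_{\theta'}\|^2\gtrsim A^2p^{2\alpha}\asymp p/n. \tag{A.10}$$

*Arbitrary predictors.* Given $\tilde Y$, hold the sample fixed. Let $\Lambda_\theta$ be the mean square of $\int_{\mathcal T}\tilde Y-\langle X,b_\theta\rangle$ when the new curve has covariance $C_\theta$. Under $C_\theta$ we have $\mathcal R(\tilde Y)\ge E\Lambda_\theta$.

Suppose that $\Lambda_\theta,\Lambda_{\theta'}\le a^2$. The two laws of the new curve are at total variation distance $o(1)$, so Chebyshev's inequality gives
$$P_\theta(|\langle X,b_\theta-b_{\theta'}\rangle|>8a)\le1/16+1/16+o(1).$$
A centered normal variable exceeds its standard deviation in absolute value with probability greater than $0.3$. So that standard deviation is at most $8a$, and (A.10) forces $a^2\gtrsim p/n$.

Now estimate $\theta$ by a minimizer of $\Lambda_\theta$ over $\Theta$. Whenever this estimator errs, $\Lambda_\theta\gtrsim p/n$ at the true $\theta$. The bound on the error probability completes the proof. ∎

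### A.5. Proof of Theorem 2(iii)

Enumerate the triples $(r,\kappa,B)$ with integers $\kappa\ge2$ and $B\ge B_0$, in such a way that the $k$th triple has $\kappa\le k+1$. Every class is contained in one of these with the same $r$. From half of the sample, compute the predictors $\hat Y_k$ of (4.4) for $k\le\log n$. Let $\hat k$ minimize the integrated squared prediction error on the other half.

Condition on the first half, and let $\Lambda_k$ be the excess error of $\hat Y_k$. Let $\hat\Lambda_k$ be the validation average of $\int(Y-\hat Y_k)^2-\int(Y-Y^*)^2$. This is a Gaussian polynomial of degree two, with mean $\Lambda_k$ and variance $O\{(\Lambda_k^2+\Lambda_k)/n\}$. Standardized polynomials of this kind have uniformly exponential tails. Hence
$$\xi=\max_k\frac{n^{1/2}|\hat\Lambda_k-\Lambda_k|}{(\Lambda_k^2+\Lambda_k)^{1/2}}$$
satisfies $P(\xi>x)\lesssim(\log n)e^{-cx}$, and $E\xi^2\lesssim(\log\log n)^2$.

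On $\{\xi\le n^{1/2}/4\}$ we have $|\hat\Lambda_k-\Lambda_k|\le\Lambda_k/2+\xi^2/n$ for all $k$. Thus
$$\Lambda_{\hat k}\le3\min_k\Lambda_k+4\xi^2/n.$$
The complementary event contributes $o(1/n)$ by the Cauchy–Schwarz inequality, since (A.8) gives $E\Lambda_k^2\lesssim(k+1)^4$. The assertion follows from Theorem 2(i) and $(\log\log n)^2/n=o(\rho_n)$. ∎

### A.6. Proof of Theorem 3

*Part (i).* By (A1) and the min-max principle, the covariance operator of $X$ on $L^2(\mathcal S)$ has eigenvalues $\lambda_k\asymp k^{-2\alpha}$. Let $(\hat\lambda_k,\hat\varphi_k)$ be the sample eigenpairs, and put $\lambda=c_4n^{-2\alpha}$.

Apply (A.2) to $(C_{XX}+\lambda)^{-1/2}X$, whose covariance has trace $O(\lambda^{-1/(2\alpha)})$. If $c_4$ is large, then with probability at least $1/2$,
$$|S_n(f,f)-C(f,f)|\le\tfrac12\{C(f,f)+\lambda\|f\|_0^2\}\quad\text{for all }f\in L^2(\mathcal S).$$
We condition on $X_1,\dots,X_n$ in this event. For a small $c_5>0$ and all $k\le c_5n$, it follows that
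$$\hat\lambda_k\ge\lambda_k/4\ge10\lambda,\qquad C(\hat\varphi_k,\hat\varphi_k)\ge\hat\lambda_k/2.$$

Let $\tilde\beta_t$ be the fitted slope. Given the sample, the excess error is at least $\int_{\mathcal T}C(\tilde\beta_t-\beta_t,\tilde\beta_t-\beta_t)dt$. Put $\sigma^2(t)=C(\delta_t-\beta_t,\delta_t-\beta_t)$. Then $\int_{\mathcal T}\sigma^2\gtrsim1$ by (A1). The fitted coefficients of the $\hat\varphi_k$ are conditionally uncorrelated, with variances $\sigma^2(t)/\{(n-1)\hat\lambda_k\}$. So the conditional excess error is $\gtrsim\min(M,c_5n)/n$.

It remains to prove the lower bound $M^{-2\alpha}$ for $1\le M\le c_5n$. The argument for $M=1$ also covers $M=0$.

For $\ell\le\tau$ and $t\in[\tau,\tau+\ell]$, let $g_{t,\ell}\in L^2[\tau-\ell,\tau]$ represent the value at $t$ of the least squares polynomial of degree less than $m$ on $[\tau-\ell,\tau]$. By scaling and (A.1),
$$\|g_{t,\ell}\|_0^2\lesssim\ell^{-1},\qquad\|\delta_t-g_{t,\ell}\|^2\lesssim\ell^{2\alpha-1}.$$
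In particular, $\sigma^2(t)\lesssim(t-\tau)^{2\alpha-1}$.

Take $\ell=\min(\tau,1-\tau)/M$, $t\in[\tau,\tau+\ell]$ and $g=g_{t,\ell}$. Let $\Pi$ be the $L^2$ projection onto the span of $\hat\varphi_1,\dots,\hat\varphi_M$. Suppose that $f$ lies in this span and $\|\delta_t-f\|^2\le M^{1-2\alpha}$. For $e=f-g$,
$$\hat\lambda_M\|\Pi e\|_0^2\le S_n(e,e)\le\tfrac32C(e,e)+\tfrac\lambda2(\|\Pi e\|_0^2+\|g\|_0^2).$$
Here $C(e,e)\lesssim M^{1-2\alpha}$. Therefore $\|\Pi e\|_0^2\lesssim M$, and $\|f\|_0^2\lesssim M$ because $f=\Pi e+\Pi g$.

Test $\delta_t-f$ against a smooth bump of height one and width $c_6/M$, centered at $t$. For small $c_6$, the contribution of $f$ is at most $1/2$. The bump has $H^\alpha$ norm $O(M^{\alpha-1/2})$. Hence $\|\delta_t-f\|^2\gtrsim M^{1-2\alpha}$. This bound therefore holds for every $f$ in the span.

By (3.1),
$$C(f-\beta_t,f-\beta_t)=C(\delta_t-f,\delta_t-f)-\sigma^2(t).$$
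This is $\gtrsim M^{1-2\alpha}$ when $t-\tau\le c_7/M$ and $c_7$ is small. Integration gives the bound $M^{-2\alpha}$. Finally, $\max(M^{-2\alpha},M/n)\ge n^{-2\alpha/(2\alpha+1)}$.

*Part (ii).* We use the notation of (A.9). We first find a covariance $K=C_0+g\otimes g$, with $g$ an arbitrarily small polynomial, such that $u_K$ is smooth and not identically zero on $(0,\tau)$.

On $(0,\tau)$, the function $k_0*u_K=-\langle u_K,g\rangle g$ is smooth. The operator $(1-d^2/ds^2)^\alpha$ is pseudolocal, so $u_K$ is smooth there.

If $u_{C_0}$ does not vanish identically on $(0,\tau)$, take $g=0$. Otherwise choose $g$ such that $\langle u_{C_0},g\rangle\ne0$ and $C_{0,\mathcal S}^{-1}g$ does not vanish identically on $(0,\tau)$. These conditions exclude two proper closed subspaces of $H^\alpha[0,1]$, so some polynomial and all its nonzero multiples satisfy them. By (A.9),
$$b_K-b_{C_0}=\langle u_K,g\rangle C_{0,\mathcal S}^{-1}g.$$
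The scalar factor is nonzero, since otherwise $u_K=u_{C_0}$. So $K$ has the required property.

Fix $\zeta\in C_c^\infty(0,\tau)$ with $|\zeta|\le1$ and $y=\zeta u_K\ne0$. Let $L=\lceil c_8M\rceil$ with $c_8$ large, let $\ell=1/L$, and let $G$ be the $N(0,\ell^2)$ density. For $L<k\le2L$ put
$$\Delta_k(s,t)=\ell^{2\alpha}\int G(s-x)\,\zeta(x)\cos(2\pi kx)\,G(t-x)\,dx,\qquad K_k=K+\epsilon\Delta_k. \tag{A.11}$$

Convolution with $G$ has norm $O(\ell^{-\alpha})$ from $H^{-\alpha}$ to $L^2$, and from $L^2$ to $H^\alpha$. Thus $|\Delta_k(u,v)|\lesssim\|u\|\|v\|$.

Let $d=\max(|s-t|,\ell)$. For complex $s',t'$ within $d/10$ of $s,t$,
$$|\Delta_k(s',t')|\lesssim\ell^{2\alpha-1}\exp\Big[\frac{d^2}{100\ell^2}-\frac{\{\operatorname{Re}(s'-t')\}^2}{4\ell^2}\Big]\lesssim d^{2\alpha-1}.$$
Cauchy's estimates give $|\partial_s^q\partial_t^j\Delta_k|\lesssim10^qq!\,|s-t|^{2\alpha-1-q-j}$ for $q>2\alpha$ and $j\le m$. Hence $K_k\in\mathcal C_\infty$ when $g$ and $\epsilon$ are small, uniformly in $k$ and $M$.

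Put $y_k(x)=y(x)\cos(2\pi kx)$ and $e_k=\ell^\alpha K_{\mathcal S}^{-1}(G*y_k)$. As $\ell\to0$, $\zeta\,(G*u_K)\to y$ in $L^2$. By (A.9), $b_{K_k}-b_K=\epsilon K_{k,\mathcal S}^{-1}\Delta_ku_K$, and $K_{k,\mathcal S}^{-1}-K_{\mathcal S}^{-1}$ has norm $O(\epsilon)$. Therefore, uniformly in $k$,
$$\|b_{K_k}-b_K-\epsilon\ell^\alpha e_k\|\lesssim\epsilon\ell^\alpha\{\epsilon+o(1)\}. \tag{A.12}$$

Since $y$ is bounded and the cosines are orthogonal, $\|\sum a_ke_k\|^2\lesssim\sum a_k^2$. Since $y\in C_c^\infty$ and $k\asymp1/\ell$, for small $\ell$ we also have
$$\|y_k\|\lesssim\ell^\alpha,\qquad K(e_k,y_k)=\ell^\alpha\langle G*y_k,y_k\rangle\gtrsim\ell^\alpha.$$
Thus $\|e_k\|\gtrsim1$.

Let $V$ be the span of $v_1,\dots,v_M,b_K$. By the bound on $\|\sum a_ke_k\|$, the squared norms of the projections of the $e_k$ onto $V$ sum to $O(M)$. If $c_8$ is large, some $e_k$ is therefore at distance $\gtrsim1$ from $V$. Taking $\epsilon$ small and $c_8$ large in (A.12) gives $\operatorname{dist}(b_{K_k},V)\gtrsim M^{-\alpha}$.

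By Gaussianity, the best function of the scores $\langle X,v_j\rangle$ for approximating $\int_{\mathcal T}Y^*=\langle X,b_{K_k}\rangle$ is linear. Its mean squared error under $K_k$ is $\gtrsim M^{-2\alpha}$, which proves (ii).

*Part (iii).* By symmetry of $C$, (A2) and $\beta_t=C_{\mathcal S}^{-1}\{C(\cdot,t)|_{\mathcal S}\}$,
$$\|\partial_t^q\beta_t\|\lesssim B^qq!\,(t-\tau)^{-q-m},\qquad t>\tau,\quad q>2\alpha.$$
Cover $[\tau+1/n,1]$ by $O(\log n)$ intervals of the form $[\tau+d,\tau+d+d/(2B)]\cap\mathcal T$. On each, replace $\beta_t$ by its Taylor polynomial of degree $q-1$, where $q=\lceil(m+1)\log_2n\rceil$. The error is $O(2^{-q}n^m)=O(1/n)$. On $[\tau,\tau+1/n]$, replace $\beta_t$ by zero.

This gives $\beta'$ of rank $O(\log^2n)$ with $\int_{\mathcal T}\|\beta_t-\beta_t'\|^2dt\lesssim1/n$. The best approximation $\hat\beta^M$ is at least as close to $\hat\beta$ as $\beta'$ is, in a norm that is equivalent to this one by (A1). Hence
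$$\int_{\mathcal T}\|\hat\beta_t^M-\beta_t\|^2dt\lesssim\int_{\mathcal T}\|\hat\beta_t-\beta_t\|^2dt+n^{-1}.$$
The proof is completed as in (A.8). ∎
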